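# Competing with the Sparsest Truncation of Online Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sparse approximated linear classifier (SALC) of Zhai, Koriche, Wang and Gao replaces each gradient iterate by the sparsest vector within distance $\epsilon$. We ask how close an online rule with tolerance $\alpha\epsilon$ can come to the sparsest sequence with tolerance $\epsilon$, chosen in hindsight for the same updates. Let $\mu\le1/2$ be the product of the step-size and the regularization parameter. For fixed $\alpha$ and small $\mu$, SALC may hold $\Omega(\mu^{-2})$ features forever where one feature at a time suffices. For $1<\alpha\le3/2$, we give a sorted shrinkage rule that loses a factor $O(1/(\alpha-1))$ in the total number of non-zero weights or, with another parameter setting, $O(\log(1/\mu)/(\alpha-1))$ in the peak number. These bounds hold for every stream in every dimension. For $\mu\le10^{-4}(\alpha-1)^3$, both are optimal up to constants, the first among all rules and the second among deterministic rules. We then let each sequence follow its own gradients. For smooth strongly convex losses with condition number $\kappa$, and a fixed step-size below the inverse smoothness, the best factor for the total is linear in the dimension if $1<\alpha<\kappa$, and bounded in the dimension if $\alpha>\kappa$.**

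***Index Terms*—sparse online learning, online gradient descent, truncation, competitive analysis, lower bounds.**

## I. Introduction

A linear classifier running on a high-dimensional stream pays for every non-zero weight in memory and prediction time. Many online learners therefore simplify the model after each gradient step. FOBOS [2] and truncated gradient [3] shrink the weights by a common amount. SALC [1] fixes a tolerance $\epsilon$ and removes as many weights as a Euclidean error of $\epsilon$ permits. Zhai *et al.* prove that this step is optimal for the current round, and that the tolerance controls the shifting regret.

They do not bound the number of features that survive over time, and any such bound faces two difficulties.

1) *Delayed benefit*: shrinking a weight that is too large to remove gains nothing now, but may allow its removal later.
2) *Unknown future updates*: a later update may cancel a weight exactly, in which case shrinking it was a mistake.

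Since some streams force every rule to be dense, we compare a rule with the sparsest sequence available on the same stream. Following the resource augmentation method of scheduling theory [4], we give the online rule tolerance $\alpha\epsilon$ and the hindsight sequence tolerance $\epsilon$. Writing $\mu$ for the product of the step-size and the regularization parameter, we make the following contributions. The first three compare sequences that receive the same updates.

1) For fixed $\alpha$ and $\mu\to0$, rules that only round weights to zero, including SALC, lose a factor $\Omega(\mu^{-2})$ in the peak number of features. Uniform shrinkage also loses a factor polynomial in $1/\mu$.
2) For $\alpha>1$, a sorted shrinkage rule loses at most a factor $10\alpha/(\alpha-1)$ in the total number of features. With another parameter setting, it loses at most $28\lceil\ln(1/\mu)\rceil\alpha/(\alpha-1)$ in the peak. It satisfies the regret bound that SALC has at the same tolerance.
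3) For $1<\alpha\le3/2$ and sufficiently small $\mu$, no rule improves the first factor by more than a constant, and no deterministic rule so improves the second.
4) If each sequence follows its own gradients of smooth strongly convex losses, the condition number is the exact threshold on $\alpha$ for a dimension-free factor in the total. The learner above the threshold uses a dense auxiliary vector. For the weakly regularized hinge loss, no fixed $\alpha$ suffices in this second model as $\epsilon\to0$.

Section II defines the problem. Section III examines the existing rules, and Section IV presents the new one. Section V gives the lower bounds and the threshold. Section VI discusses related work, and Section VII concludes.

## II. Notation and Problem Definition

We write $\|w\|$ for the Euclidean norm of $w\in\mathbb R^d$, $\|w\|_0$ for its number of non-zero entries, and $e_i$ for the standard basis vectors. The vector $w^\downarrow$ lists the magnitudes $|w_i|$ in non-increasing order. The *rank* of a coordinate is its position in this list, with ties broken by index.

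For an example $(x_t,y_t)$ with $\|x_t\|\le R$ and $y_t=\pm1$, the regularized hinge loss is
$$f_t(w)=\tfrac\lambda2\|w\|^2+\max\{0,1-y_tw^\top x_t\}.$$
Fix a step-size $\eta\in(0,1/\lambda)$, and put $\mu=\lambda\eta$ and $\beta=1-\mu$. A gradient step from $w_t$ gives
$$z_{t+1}=\beta w_t+v_t,\qquad v_t=\eta\gamma_ty_tx_t,\qquad\gamma_t=\mathbb 1[y_tw_t^\top x_t<1].$$

Given any updates $v_1,\dots,v_T$, an *$\epsilon$-trajectory* is a sequence $u$ with
$$u_1=0,\qquad\|u_{t+1}-\beta u_t-v_t\|\le\epsilon\quad(1\le t\le T).\tag{1}$$
The vector inside the norm is its *error* in round $t$. A *rule with slack $\alpha\ge1$* produces an $\alpha\epsilon$-trajectory $w$, choosing $w_{t+1}$ after seeing only $v_1,\dots,v_t$. The *total* and *peak* costs are
$$N(w)=\sum_{t=1}^T\|w_{t+1}\|_0,\qquad M(w)=\max_{t\le T}\|w_{t+1}\|_0.$$
The *total ratio* of a rule is the least $C$ such that $\mathbb E N(w)\le CN(u)$ for all update sequences and all their $\epsilon$-trajectories $u$. The *peak ratio* is defined likewise with $M$. By scaling, we take $\epsilon=1$ in all proofs except that of Proposition 1.

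The link with learning is [1, Theorem 2]. With tolerance $\rho\eta^2$, the shifting regret of SALC against comparators of norm at most $U$ and path length $\mathcal S_T$ is at most
$$\frac{R}{\lambda\eta}(\mathcal S_T+U)+\Big(2R^2+\frac{\rho R}\lambda+\rho U\Big)\eta T+\frac{\rho^2\eta^3T}2.\tag{2}$$
Its proof uses only two properties of the truncation, namely $\|w_{t+1}-z_{t+1}\|\le\rho\eta^2$ and $\|w_{t+1}\|\le\|z_{t+1}\|$.

**Remarks** Definition (1) isolates the truncation step by giving both sequences the same updates. Section V-B drops this convention. It is immaterial for our examples in Theorems 1 and 3, which satisfy $\|v_t\|\le\epsilon/\mu$. Indeed, let $\epsilon=\rho\eta^2$ with $\rho\le\lambda R$ and $(1+\alpha)\rho^2<\lambda^3$, and take $x_t=v_t/\eta$ and $y_t=1$. Then $\|x_t\|\le\rho/\lambda\le R$, and every $\alpha\epsilon$-trajectory has norm at most $(1+\alpha)\rho/\lambda^2$. All margins are below one, so the hinge loss generates exactly these updates along every such trajectory.

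## III. Rounding and Uniform Shrinkage

A *rounding rule* satisfies $w_{t+1,i}\in\{0,z_{t+1,i}\}$ for all $t$ and $i$. SALC is such a rule. A *uniform shrinkage rule* sets
$$w_{t+1,i}=\operatorname{sgn}(z_{t+1,i})\,(|z_{t+1,i}|-\tau_t)_+,$$
where $\tau_t\ge0$ is chosen in any way that respects the tolerance. This is the form of $\ell_1$-FOBOS, and of truncated gradient applied to all coordinates.

**Theorem 1.** *Fix $\alpha\ge1$.*

1) *Let $\mu\le1/(4\alpha)$ and $d=\lfloor(4\alpha\mu)^{-2}\rfloor$. For every $T$, there are updates with an $\epsilon$-trajectory satisfying $M(u)=1$ and $N(u)\le\lceil4\alpha\rceil d$, on which every rounding rule with slack $\alpha$ has*
$$\|w_{t+1}\|_0=\min\big\{d,\big\lceil t/\lceil4\alpha\rceil\big\rceil\big\}.$$
2) *Let $k=\lceil4\alpha^2\rceil$ and $c=\log_{16}(1+\frac1{2k})$. For small $\mu$ and large enough $d$ and $T$, there are updates with an $\epsilon$-trajectory satisfying $M(u)=k$, on which every uniform shrinkage rule with slack $\alpha$ has $M(w)=\Omega(\mu^{-c})$.*

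*Proof.* See Appendix A. □

**Remarks** Letting $T$ grow in the first example shows that the total ratio of SALC is infinite. Knowing the future would not help either class of rules, since both examples are fixed in advance.

## IV. A Sorted Shrinkage Linear Classifier (SSLC)

Rounding never reduces a large weight, while uniform shrinkage spends too little of the tolerance on small ones. Our rule shrinks every weight, by an amount that increases with its rank. For an integer $p\ge1$, define
$$a_i=\sqrt{i^{2p}-(i-1)^{2p}},\qquad i=1,2,\dots$$
This sequence is increasing, and
$$\sum_{i\le n}a_i^2=n^{2p},\qquad a_i^2\le2p\,i^{2p-1}.\tag{3}$$

**Algorithm 1: SSLC**

**Input:** decay $\beta$, tolerance $\alpha\epsilon$, integer $p\ge1$. Set $w_1=0$. In round $t$:

1. Predict with $w_t$, receive $v_t$, and form $z=\beta w_t+v_t$.
2. If $\|z\|\le\alpha\epsilon$, set $w_{t+1}=0$ and end the round.
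3. Find $\theta>0$ such that $\sum_j\min\{z^\downarrow_j,\theta a_j\}^2=\alpha^2\epsilon^2$.
4. Set $w_{t+1,i}=\operatorname{sgn}(z_i)(|z_i|-\theta a_j)_+$, where $j$ is the rank of $i$ in $z$.

The sum in Step 3 rises continuously from $0$ to $\|z\|^2$, and it is quadratic between the ordered breakpoints $z_j^\downarrow/a_j$. With $s=\|z\|_0$, a round therefore takes $O(s\log s)$ operations and stores $O(s)$ numbers.

The analysis measures the difference between two trajectories by
$$\Phi(x)=\sum_ja_jx_j^\downarrow=\min_\pi\sum_ia_{\pi(i)}|x_i|,$$
where $\pi$ ranges over permutations. This is a sorted penalty of the type studied in [5]. It is not convex, and the next lemma takes the place of a subgradient inequality.

**Lemma 1.** *Let $\pi(i)$ be the rank of $i$ in $x$. If $|h_i|\le a_{\pi(i)}$ for all $i$ and $\|\xi\|\le1$, then*
$$\Phi(x+\xi)\ge h^\top x-\|h\|.$$

*Proof.* The rearrangement inequality gives $\|(x+\xi)^\downarrow-x^\downarrow\|\le\|\xi\|\le1$. By Cauchy–Schwarz,
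$$\Phi(x+\xi)\ge\sum_i|h_i|(x+\xi)^\downarrow_{\pi(i)}\ge\sum_i|h_i||x_i|-\|h\|.\qquad\square$$

**Lemma 2.** *Let $\alpha>1$, $\epsilon=1$ and $\Gamma=10p\alpha/(\alpha-1)$. Let $w$ be obtained from $z$ by Steps 2–4. For every $u\in\mathbb R^d$ and $\|\xi\|\le1$,*
$$\Phi(w-u)+\frac{\alpha-1}p\|w\|_0^p\le\Phi(z-u+\xi)+\frac{\alpha-1}p\,\Gamma^p\|u\|_0^p.$$

*Proof.* After permuting coordinates and changing signs, assume $z_1\ge\dots\ge z_d\ge0$. Since $a_i$ increases, the support of $w$ is $\{1,\dots,n\}$ for some $n\ge0$. Let $K$ be the support of $u$, and put
$$k=|K|,\qquad B=\{1,\dots,n\}\cup K,\qquad r=w-u,\qquad E=\Phi(z-u+\xi)-\Phi(r).$$
We must show $E\ge\frac{\alpha-1}p(n^p-\Gamma^pk^p)$.

Let $\pi$ be the ranking of $z-u$. For $i\in B$, let $\pi_B(i)=|\{l\in B:\pi(l)\le\pi(i)\}|$, which is at most $\pi(i)$. Set $h_i=\pm a_{\pi_B(i)}$, with the sign of $r_i$ (either sign if $r_i=0$). Since $r$ is supported on $B$,
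$$\sum_{i\in B}h_ir_i\ge\Phi(r),\qquad\sum_{i\in B}h_i^2=|B|^{2p}.\tag{4}$$

*Case 1: $n\le4pk$.* Set $h_i=0$ outside $B$. Since $z-u=r+(z-w)$ and $\|z-w\|\le\alpha$, Lemma 1 and (4) give $E\ge-(\alpha+1)(n+k)^p$. This suffices, because $2^p\ge2p$ and so
$$(\alpha+1)(n+k)^p+\frac{\alpha-1}pn^p\le2\alpha(5pk)^p\le\frac{\alpha-1}p(\Gamma k)^p.$$

*Case 2: $n>4pk$.* Here $w\ne0$, so $z-w=\theta g$, where
$$g_i=\min\{z_i/\theta,a_i\},\qquad\theta\|g\|=\alpha.$$
For $i\le n$ we have $g_i=a_i$, and hence $\|g\|\ge n^p$. Outside $B$, set $h_i=\min\{g_i,a_{\pi(i)}\}$. With $A=a_{n+k}$, we claim that
$$\|h\|^2\le\|g\|^2+kA^2,\qquad h^\top g\ge\|g\|^2-2kA^2.\tag{5}$$

If $k=0$, then $h=g$ and there is nothing to prove. Let $k\ge1$. Every $g_i$ is at most $A$, since $g_i\le z_{n+1}/\theta\le a_{n+1}$ for $i>n$. The first inequality in (5) follows from $|B|^{2p}\le n^{2p}+kA^2$ and from $0\le h_i\le g_i$ outside $B$.

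For the second, let $j(i)=|\{l\le i:l\notin K\}|$ for $i\notin K$. The vectors $z-u$ and $z$ agree outside $K$, so $\pi$ preserves the order of these indices. Thus $\pi(i)\ge j(i)$. If moreover $i\le n$, then $\pi_B(i)\ge j(i)$ and $r_i>0$. Consequently
$$h_i\ge\tilde g_i:=\min\{g_i,a_{j(i)}\}\qquad(i\notin K).$$

Fix $s\ge0$. Let $i_0$ count the indices $i\le d$ with $a_i\le s$, and let $i_1$ count those with $z_i>\theta s$. Then $g_i>s$ exactly when $i_0<i\le i_1$. At least $i_1-k-i_0$ indices $i\le i_1$ lie outside $K$ and have $j(i)>i_0$. Each of them has $\tilde g_i>s$, because $i\ge j(i)$. Hence
$$|\{i\notin K:\tilde g_i>s\}|\ge|\{i:g_i>s\}|-k.$$
Integrating against $2s\,ds$ on $[0,A]$ gives
$$\sum_{i\notin K}h_ig_i\ge\sum_{i\notin K}\tilde g_i^2\ge\|g\|^2-kA^2.$$
Each $i\in K$ contributes at least $-A^2$ to $h^\top g$, which proves (5).

By (5), $\|h\|\le\|g\|+kA^2/(2\|g\|)$. Lemma 1 and (4) now yield
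$$E\ge\theta h^\top g-\|h\|\ge(\alpha-1)\|g\|-\Big(2\alpha+\frac12\Big)\frac{kA^2}{\|g\|}.$$
Since $k/n<1/(4p)$, (3) gives $A^2\le2\sqrt e\,p\,n^{2p-1}$. Using $\|g\|\ge n^p$ and $5\sqrt e<10$, we conclude that
$$E\ge(\alpha-1)(n^p-\Gamma kn^{p-1})\ge\frac{\alpha-1}p(n^p-\Gamma^pk^p),$$
where the last step is Young's inequality. □

**Theorem 2.** *Let $\alpha>1$ and $\Gamma=10p\alpha/(\alpha-1)$. For every update sequence and each of its $\epsilon$-trajectories $u$, SSLC satisfies*
$$\sum_{t=1}^T\|w_{t+1}\|_0^p\le\Gamma^p\sum_{t=1}^T\|u_{t+1}\|_0^p,\qquad M(w)\le\Gamma\mu^{-1/p}M(u).\tag{6}$$
*In particular:*

1) *If $p=1$, the total ratio is at most $10\alpha/(\alpha-1)$.*
2) *If $p=\lceil\ln(1/\mu)\rceil$, the peak ratio is at most $28\lceil\ln(1/\mu)\rceil\,\alpha/(\alpha-1)$.*

*On the regularized hinge loss with $\epsilon=\rho\eta^2$, SSLC also satisfies (2) with $\alpha\rho$ in place of $\rho$.*

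*Proof.* Let $\xi_t$ be the error of $u$ in round $t$, so that $z_{t+1}-u_{t+1}+\xi_t=\beta(w_t-u_t)$. Put $P_t=\frac p{\alpha-1}\Phi(w_t-u_t)$. Since $\Phi$ is positively homogeneous, Lemma 2 gives
$$P_{t+1}+\|w_{t+1}\|_0^p\le\beta P_t+\Gamma^p\|u_{t+1}\|_0^p.$$
As $P_1=0$ and $P_t\ge0$, summation proves the first inequality in (6). By induction, the left side never exceeds $\Gamma^pM(u)^p/\mu$, which proves the second. Finally, SSLC never increases the magnitude of a coordinate of $z_{t+1}$, so it has both properties required for (2). □

**Remarks** The theorem holds for each individual update sequence, including one generated by the learner's own margins. The rule is not told the sparsity of the benchmark. For a direct comparison, fix $\lambda$ and take $\alpha=2$ and $\eta=\Theta(T^{-1/2})$, the step-size proposed in [1] for stationary streams. On the first example of Theorem 1, SALC reaches $\Omega(T)$ features. With the same tolerance and the same regret bound, SSLC with $p=\lceil\ln(1/\mu)\rceil$ never holds more than $O(\log T)$.

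## V. Limits of Online Truncation

### A. Common updates

Both ratios in Theorem 2 have the best possible order when the slack and $\mu$ are small.

**Theorem 3.** *Let $1<\alpha\le3/2$ and $\mu\le10^{-4}(\alpha-1)^3$.*

1) *Every rule with slack $\alpha$, randomized or not, has total ratio at least $1/(12(\alpha-1))$, already for $d=1$.*
2) *Let $k\ge1$ and let $d$ be large enough in terms of $k,\alpha,\mu$. For every deterministic rule with slack $\alpha$, there are updates and an $\epsilon$-trajectory $u$ with*
$$M(u)=k,\qquad M(w)\ge10^{-4}\,\frac{k\ln(1/\mu)}{\alpha-1}.$$

*Proof.* See Appendix B. □

### B. Updates that depend on the path

We now let the hindsight sequence take gradients at its own iterates. Write $\Psi_t(w)=w-\eta\nabla f_t(w)$, and call $u$ an *$\epsilon$-descent path* if
$$u_1=0,\qquad\|u_{t+1}-\Psi_t(u_t)\|\le\epsilon.$$
A learner with slack $\alpha$ must produce an $\alpha\epsilon$-descent path, choosing $w_{t+1}$ after seeing $f_1,\dots,f_t$. Its ratios are measured against all $\epsilon$-descent paths. This problem is harder, because a gradient step can turn a difference in one coordinate into a difference in all of them.

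**Theorem 4.** *Consider the class of $\lambda$-strongly convex losses on $\mathbb R^d$ with $\kappa\lambda$-Lipschitz gradients, and let $0<\eta<1/(\kappa\lambda)$.*

1) *If $\alpha>\kappa$, then for each integer $p\ge1$ a deterministic learner satisfies (6) against every $\epsilon$-descent path, with $\Gamma=10p\alpha/(\alpha-\kappa)$. It uses one gradient per round and one dense auxiliary iterate.*
2) *If $1<\alpha<\kappa$, the best total ratio is $\Theta(d)$, with constants depending only on $\alpha,\kappa,\mu$. The lower bound holds for randomized learners and quadratic losses.*

*Proof.* See Appendix C. □

The hinge loss is not smooth. With the subgradient specified in Section II and weak regularization, no slack gives a ratio that is uniform in $d$ and $\epsilon$.

**Proposition 1.** *Consider the regularized hinge loss with $\lambda<R^2$ and $0<\eta<1/\lambda$. For all $\alpha\ge1$ and $C>0$, there is a dimension in which, for all sufficiently small $\epsilon$, every learner with slack $\alpha$ has total ratio greater than $C$ against $\epsilon$-descent paths.*

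*Proof.* See Appendix D. □

**Remarks** For the hinge loss, the use of common updates in Theorem 2 therefore cannot be removed in general.

## VI. Related Work

**Sparse online learning** The per-round tolerance and the regret bound (2) come from [1]. Koppel *et al.* [6] use a similar tolerance to compress kernel expansions. Sparse iterates have also been analyzed under statistical assumptions on the stream [7], [8]. The shifting regret for strongly convex losses has since been improved by ensemble methods [9], [10]. Our improvement concerns the number of features, and we claim no new regret rate. We know of no earlier comparison with the sparsest admissible trajectory.

**Thresholding operators** Sorted penalties that put larger coefficients on smaller entries, and the associated thresholding operation, are due to Huang, Shi and Yan [5]. For a fixed objective, Liu and Barber [11] show that operators between hard and soft thresholding can outperform both. There, and in [12], the condition number multiplies the number of features needed. In Theorem 4 it is instead a threshold on the tolerance.

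**Scheduling** Suppose there is no decay and each coordinate receives a single positive update. Weights then resemble jobs with square-root speed-up, and $N$ resembles total flow time. For $p=1$, the shares $a_i^2/n^2$ are those of heSRPT [13], which is optimal in continuous time when all jobs are present at the start. For online arrivals, Edmonds and Pruhs [14] obtain a constant ratio with slightly greater speed, and Vaze and Nair [15] obtain one without extra speed for power-law speed-ups. Rank-weighted potentials are standard in that literature, and we borrow the idea. Those results do not cover repeated signed updates, which reorder the weights and can make earlier shrinkage harmful. Lemma 2 handles these effects, and Theorem 3 shows that extra tolerance is needed here.

## VII. Conclusion

Choosing the sparsest approximation in every round can be arbitrarily worse over time than choosing the approximations jointly. For common updates, sorted shrinkage with slightly more tolerance comes within a constant factor in total cost, or within a logarithmic factor in peak cost. These factors are optimal in the ranges of Theorem 3. For smooth strongly convex losses with path-dependent updates, the slack needed for a dimension-free total ratio has its threshold at the condition number.

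We leave open the boundary case $\alpha=\kappa>1$, the peak ratio of randomized rules, and whether the dense auxiliary iterate in Theorem 4 is necessary.

## Appendix A: Proof of Theorem 1

*Part 1.* Let $\ell=\lceil4\alpha\rceil$. Set $\bar w_1=0$ and
$$\bar w_{t+1}=2\alpha\sum_{j\le\min\{d,\lceil t/\ell\rceil\}}e_j,\qquad v_t=\bar w_{t+1}-\beta\bar w_t.$$
Since $2\alpha\mu\sqrt d\le1/2$, we have $\|v_t\|\le2\alpha+1/2\le1/\mu$. Every non-zero entry of $\bar w_{t+1}$ exceeds the tolerance $\alpha$. By induction, a rounding rule removes nothing, and $w=\bar w$.

For $t=(j-1)\ell+i$ with $1\le j\le d$ and $1\le i\le\ell$, put $u_{t+1}=2\alpha(1-i/\ell)e_j$. Put $u_{t+1}=0$ afterwards. This sequence has the stated costs. With $s_t=\bar w_t-u_t$, its error has norm
$$\|s_{t+1}-\beta s_t\|\le\|s_{t+1}-s_t\|+\mu\|s_t\|\le2\alpha/\ell+2\alpha\mu\sqrt d\le1.$$

*Part 2.* Let $h_0=1/(2\mu\sqrt k)$, with $\mu$ small enough that $h_0>4\alpha$. The first update puts $2h_0$ in each of $k$ coordinates. All later updates will have norm at most one, so $u_{t+1}=\beta^{t-1}v_1$ is a $1$-trajectory with peak $k$.

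Put $h_j=16^{-j}h_0$, $n_0=k$ and $n_{j+1}=n_j+\lfloor n_j/k\rfloor$. After the first round, the rule has $n_0$ weights of size at least $h_0$. Suppose it has $n=n_j$ weights of size at least $h=h_j>4\alpha$. For
$$\ell=\lfloor h\sqrt n/(4\alpha)\rfloor\ge h\sqrt n/(8\alpha)$$
rounds, add $2\alpha/\sqrt n$ to each of $\lfloor n/k\rfloor$ previously unused coordinates. These updates have norm at most $2\alpha/\sqrt k\le1$. Since $n_j\le2^jk$, we have $h\sqrt n\le1/(2\mu)$, and hence $\beta^\ell\ge1-\mu\ell\ge1/2$.

While the $n$ old entries exceed $\alpha$, the tolerance forces $\tau_t\le\alpha/\sqrt n$. By induction, in the $i$-th of these rounds each old entry is at least
$$\beta^ih-i\alpha/\sqrt n\ge h/4>\alpha,$$
both before and after shrinkage. Each new weight ends at no less than $\ell\beta^\ell\alpha/\sqrt n\ge h/16$. Thus the rule has $n_{j+1}$ weights of size at least $h_{j+1}$.

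This can be repeated at least $\log_{16}(h_0/(4\alpha))$ times, and $n_{j+1}\ge(1+\frac1{2k})n_j$. Therefore $M(w)\ge k(h_0/(4\alpha))^c=\Omega(\mu^{-c})$. □

## Appendix B: Proof of Theorem 3

*Part 1.* Let $L=\lceil1/(\alpha-1+\mu)\rceil-1$, and draw a fair sign $\zeta$. Use the block of $L+2$ updates
$$0,\ (1+\beta)\zeta,\ \zeta,\ \dots,\ \zeta.$$
A $1$-trajectory moves to $-\zeta$ in the first round and is zero in all later rounds, at total cost one.

The rule's weight after the first round is independent of $\zeta$, so it satisfies $\zeta w\ge0$ with probability at least $1/2$. On that event, $i$ rounds later,
$$\zeta w\ge\beta^i-i(\alpha-1)\ge1-i(\alpha-1+\mu)>0\qquad(1\le i\le L).$$
The expected cost is at least $L/2$. Since $\mu\le(\alpha-1)/2$ and $\alpha-1\le1/2$, this is at least $1/(12(\alpha-1))$. The block can be repeated with independent signs, so the bound persists over long horizons.

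*Part 2.* Put
$$\sigma=\sqrt{\alpha^2-1},\qquad m=\Big\lceil\frac1{64\sigma^2}\Big\rceil,\qquad\Lambda=\Big\lfloor\log_{10}\frac1{32m^2\mu}\Big\rfloor.$$
The hypotheses give
$$\frac1{160(\alpha-1)}\le m\le\frac1{\alpha-1},\qquad\frac18\le\sigma\sqrt m\le\frac98.\tag{7}$$
They also give $1/(32m^2\mu)\ge10\mu^{-1/3}$, so $\Lambda\ge\frac13\log_{10}(1/\mu)$.

The construction has $\Lambda$ successive levels. Level $l$ consists of $m$ phases, each of length $\ell=144m\,10^{\Lambda-l}$. Each phase has its own $k$ coordinates, so $d=km\Lambda$ suffices. The horizon satisfies $T\le16m^210^\Lambda\le1/(2\mu)$, and hence $\beta^T\ge1/2$.

Let $c_t=z_{t+1}-w_{t+1}$ be the rule's correction, so that $\|c_t\|\le\alpha$. The update $v_t$ is zero except for two parts.

- On the coordinates of completed phases, it equals $\alpha^{-2}\beta c_{t-1}$.
- In the last round of a phase of length $\ell$, on each coordinate $i$ of that phase, it equals $-\zeta_ib$, where $b=\frac\sigma{\alpha\sqrt k}\sum_{j=0}^{\ell-1}\beta^j$. The sign $\zeta_i$ is chosen so that $|z_{t+1,i}|\ge b$.

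Since the rule is deterministic, this defines a fixed update sequence.

The hindsight trajectory uses error $\zeta_i\sigma/(\alpha\sqrt k)$ on each coordinate of the current phase, and cancels the update on completed phases. Its squared error is at most $\sigma^2/\alpha^2+1/\alpha^2=1$. It returns to zero at the end of every phase, so $M(u)=k$.

Now fix a level with phase length $\ell$. For a coordinate $i$ of this level, let $t_i$ be the last round of its phase. Unrolling the recursion gives
$$w_{T+1,i}=\beta^{T-t_i}z_{t_i+1,i}-D_i,\qquad D_i=(1-\alpha^{-2})\sum_{t=t_i}^{T-1}\beta^{T-t}c_{t,i}+c_{T,i}.$$
Since $t_i\ge\ell$, the first term has magnitude at least $\beta^{T-t_i}b\ge\sigma\ell/(2\alpha\sqrt k)$.

At most $(m-1)\ell+m\ell/9$ rounds follow the first phase of the level. By the triangle inequality, the vector $D$ indexed by the coordinates of the level satisfies
$$\|D\|\le\frac{\sigma^2}\alpha\Big(m-1+\frac m9\Big)\ell+\alpha.$$
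A coordinate can end at zero only if $|D_i|\ge\sigma\ell/(2\alpha\sqrt k)$. The number of such coordinates is therefore at most
$$k\Big(2\sigma(m-1)+\frac{2\sigma m}9+\frac{2\alpha^2}{\sigma\ell}\Big)^2.$$
Each of the three summands is at most $\sqrt m/4$. For the first, use $\sigma\sqrt{m-1}\le1/8$. For the second, use (7). For the third, use $\sigma\ell\ge144\sigma\sqrt m\ge18$.

Thus at least $7km/16$ coordinates of every level end non-zero, and
$$\|w_{T+1}\|_0\ge\frac7{16}km\Lambda\ge10^{-4}\frac{k\ln(1/\mu)}{\alpha-1}.\qquad\square$$

## Appendix C: Proof of Theorem 4

Put $\omega=(\kappa-1)/2$ and $\bar\beta=1-\mu(1+\omega)\in(0,1)$. The function $f_t-\frac\lambda2\|\cdot\|^2$ is convex with $2\omega\lambda$-Lipschitz gradient. By co-coercivity [16, Theorem 2.1.5], the difference $G$ of its gradients at $x$ and $x'$ satisfies $\|G\|^2\le2\omega\lambda\,G^\top(x-x')$. Equivalently, $\|G-\omega\lambda(x-x')\|\le\omega\lambda\|x-x'\|$, that is,
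$$\|\Psi_t(x)-\Psi_t(x')-\bar\beta(x-x')\|\le\mu\omega\|x-x'\|.\tag{8}$$
In particular, $\Psi_t$ is Lipschitz with constant $\bar\beta+\mu\omega=\beta$.

*Part 1.* Maintain the exact iterate $\bar w_{t+1}=\Psi_t(\bar w_t)$ from $\bar w_1=0$, and define $v_t=\bar w_{t+1}-\bar\beta\bar w_t$. By (8),
$$\|\Psi_t(x)-\bar\beta x-v_t\|\le\mu\omega\|x-\bar w_t\|\quad\text{for all }x.\tag{9}$$
Every $1$-descent path satisfies $\|u_t-\bar w_t\|\le1/\mu$, by contraction. By (9), it is a $(1+\omega)$-trajectory for the updates $v_t$ with decay $\bar\beta$.

Run SSLC on these updates with decay $\bar\beta$ and tolerance $(\alpha/\kappa)(1+\omega)$. Theorem 2 applies with slack $\alpha/\kappa$. Since $1-\bar\beta\ge\mu$, it gives (6) with the stated $\Gamma$.

It remains to check that the output is an $\alpha$-descent path. We have
$$\|w_{t+1}-\bar w_{t+1}\|\le\bar\beta\|w_t-\bar w_t\|+\frac\alpha\kappa(1+\omega),$$
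so $\|w_t-\bar w_t\|\le\alpha/(\kappa\mu)$. Then (9) gives
$$\|w_{t+1}-\Psi_t(w_t)\|\le\frac\alpha\kappa(1+\omega)+\frac\alpha\kappa\omega=\alpha.$$

*Part 2, upper bound.* Move $\Psi_t(w_t)$ straight towards the origin by distance $\alpha$, stopping if the origin is reached. Let $D_t=\|w_t-u_t\|$. Always $D_{t+1}\le D_t+1+\alpha$. If $u_{t+1}=0\ne w_{t+1}$, then $D_{t+1}\le D_t+1-\alpha$. If both vectors vanish, then $D_{t+1}=0$. Hence
$$D_{t+1}-D_t\le2\alpha\,\mathbb 1[u_{t+1}\ne0]-(\alpha-1)\,\mathbb 1[w_{t+1}\ne0].$$
Summing shows that the total ratio is at most $2\alpha d/(\alpha-1)$.

*Part 2, lower bound.* Since $\alpha<\kappa=1+2\omega$, we can choose $\ell\ge1$ so that, with $W=2(1-\beta^\ell)/\mu$,
$$2\Delta:=1+\mu\omega W-\alpha>0.$$
Fix an integer $1\le m\le d/2$. Let $a$ and $b$ be the unit vectors with equal positive entries on the first $m$ and the last $d-m$ coordinates, respectively. We use two gradient maps,
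$$\Psi^{\rm quiet}(w)=\beta w+a,\qquad\Psi^{\rm trap}(w)=b+H(w-Wa),$$
where $H=\beta I-\mu\omega(a+b)(a+b)^\top$. The eigenvalues of $H$ are $1-\mu$ and $1-\kappa\mu$, so both maps come from quadratics in the class.

All iterates of the learner have norm at most $Q=(1+W+\alpha)/\mu$. Put $\nu=\Delta^2/Q^2$, and call an iterate *light* if $\|w\|_0\le\nu m$. A light iterate has $|a^\top w|,|b^\top w|\le\Delta$ by Cauchy–Schwarz. Therefore
$$b^\top\Psi^{\rm trap}(w)=1+\mu\omega W+\bar\beta\,b^\top w-\mu\omega\,a^\top w\ge\alpha+\Delta.$$
If a trap meets a light iterate, the next iterate $w'$ has $b^\top w'\ge\Delta$. By Cauchy–Schwarz again, $\|w'\|_0\ge\nu(d-m)\ge\nu d/2$.

Let $n=\lfloor d/m\rfloor$. A block consists of $\ell+2n$ rounds, all quiet except for one trap placed uniformly among the last $2n$. The hindsight path stays at zero by using error $-a$. In the $\ell$ rounds before the trap it uses error $+a$ instead, and reaches $Wa$. The trap maps this point to $b$, and error $-b$ returns it to zero. Its cost is $\ell m$.

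Condition on the past and on the learner's randomness. Consider the iterates with which the learner would enter the first $n$ possible trap positions if the block were entirely quiet.

- If at least half are light, the trap meets a light iterate with probability at least $1/4$, at cost at least $\nu d/2$.
- Otherwise, with probability $1/2$ the trap comes later and the learner pays for all of them, at cost at least $\nu mn/2\ge\nu d/4$.

In both cases the expected cost of the block is at least $\nu d/8$. Taking $m=1$ gives a total ratio of at least $\nu d/(8\ell)$. □

The blocks can be repeated. With $m=\lfloor\sqrt d\rfloor$, the hindsight path then averages $O(1)$ features per round, while the learner averages $\Omega(\sqrt d)$ in expectation. The gap thus survives even if the learner is granted a constant number of free features per round.

## Appendix D: Proof of Proposition 1

All labels are $+1$. Choose $R'\in(\sqrt\lambda,R)$. Present $R'e_1$ until exact gradient descent first reaches a point $We_1$ with $W>1/R$. This takes a finite number $t_0$ of rounds, because $R'/\lambda>1/R$. The exact margins in these rounds are at most $R'/R<1$, so for small $\epsilon$ every $\alpha\epsilon$-descent path makes the same updates.

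Let $b$ have equal positive entries on the last $d-1$ coordinates and zero first entry, with $\|b\|^2=R^2-W^{-2}$. Present the critical example $e_1/W+b$, whose exact margin is one. Then draw a fair bit $\zeta\in\{0,1\}$ and present $-\beta\zeta b$, followed by $L$ zero examples. The margins after the critical round are below one for small $\epsilon$.

Let $\gamma$ be a path's update indicator in the critical round. After the $j$-th zero example, its last $d-1$ coordinates equal those of $(\gamma-\zeta)\eta\beta^{j+1}b$, up to an error of norm at most $\alpha\epsilon/\mu$. The learner's $\gamma$ is independent of $\zeta$. For small $\epsilon$, it follows that $\mathbb EN(w)\ge L(d-1)/2$.

The hindsight path arranges $\gamma=\zeta$. It makes no error if $\zeta=0$, and the single error $-\epsilon e_1$ in round $t_0$ if $\zeta=1$. Its last $d-1$ coordinates are non-zero in at most one round, so $N(u)\le t_0+2+L+d$. Taking $L>2C$ and then $d$ large proves the claim. □
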